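# Which Particles Survive? Distributed Bayesian Estimation with Arithmetic Pooling over Time-varying Directed Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A particle implementation of distributed Bayesian estimation mixes the neighbors' particles arithmetically, and the true parameter is almost never one of them. This work determines what such a network learns. We assume a uniformly connected digraph, smooth and jointly identifiable likelihoods, convergent time averages of the weighted Fisher information, and a sufficiently fine generic cloud of fixed particles in $\mathbb R^m$. Without resampling noise, the surviving particles form a Delaunay face that solves an explicit bias–variance problem. For randomly sampled clouds, the limit law of their number is given by a determinant. With $n$ agents and doubly stochastic weights it is $1+\mathrm{Binomial}(m,1-1/n)$, so a single particle wins with limiting probability $n^{-m}$. When several particles survive, their weights never converge, and in the doubly stochastic case their long-run law is asymptotically Dirichlet. If the time averages converge uniformly, a resampling filter started on the surviving face keeps all its vertices for a time polynomial in the sample size.

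***Index Terms*—** Sensor networks, particle filters, social learning, Delaunay triangulations

## I. Introduction

A network with nonlinear sensors can rarely store its densities exactly, so it often stores weighted particles. Paritosh, Atanasov and Martínez [15] analyze geometric pooling of densities over time-varying digraphs. Their tracking experiment departs from that analysis in two ways. Each agent resamples from an *arithmetic* mixture of its neighbors' particles. The particles also never move, so the true value $x_\star$ is almost surely not among them. The experiment shows the particles gathering near $x_\star$. We ask whether the data eventually select one of them.

For Bayes' rule [1] and geometric pooling [13], the answer is generically yes: the hypothesis with the least divergence from the truth takes all the mass. For arithmetic pooling, consistency is proved in [10], [17], exact rates in [11], and extensions to time-varying aggregation rules in [14]. These four works assume that the truth is one of the hypotheses.

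Coexistence of imperfect competitors is known in other settings, including single non-Bayesian learners [2], markets [3] and spatially structured populations [7]. The closest precedent is Gillespie's model of selection in random environments [8]. It resembles a complete network, and its diffusion approximation has a Dirichlet stationary law. To our knowledge, the set of survivors and its size have not been determined for arithmetic pooling on a network.

*Statement of contributions:* Under Assumptions 1–3, for fine generic clouds and without resampling noise, we identify the survivors and their average weights (Theorem 1). We find the limit law of their number for random clouds (Theorem 2) and of their fluctuating weights (Theorem 3). Time tends to infinity before the cloud is refined, so a finite-horizon diffusion approximation would not suffice. Theorem 4 restores resampling on the surviving face.

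We borrow two ideas. Time averages of replicator dynamics follow best replies [9]. Locality-regularized least squares is tied to Delaunay triangulations [12], whose cells combine with Voronoi cells into the mixed complex [4]. The single-metric case of our Lemma 2 is essentially the volume identity in [5, Cor. 5.1]. General networks require a version with two metrics.

## II. Problem Formulation

There are $n\ge2$ agents, and agent $i$ gives weight $A_{t,ij}$ to agent $j$ at time $t$.

**Assumption 1 (Network).** *The matrices $A_t$ are deterministic and row-stochastic, with positive diagonals and nonzero entries at least $\eta>0$. The union of any $C$ consecutive graphs is strongly connected.*

Put $B=(n-1)C$ and $\delta=\eta^B$. Every product of $B$ consecutive matrices has entries at least $\delta$. Hence there is a unique sequence of stochastic vectors with $\phi(t)^\top=\phi(t+1)^\top A_t$, and $\delta\le\phi_i(t)\le1-\delta$.

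The true value is an interior point of a bounded set $\mathcal X\subset\mathbb R^m$, and we choose coordinates with $x_\star=0$. Agent $i$ observes $z_{i,t}\sim q_{i,t}(\cdot|0)$, where the support of $q_{i,t}(\cdot|x)$ does not depend on $x$. The ratio $\ell_{i,t}(x)=q_{i,t}(z_{i,t}|x)/q_{i,t}(z_{i,t}|0)$ therefore has mean one.

**Assumption 2 (Observations).** *The $z_{i,t}$ are independent across agents and time. There are $c_0>0$ and functions $\xi_{i,t}\in\mathbb R^m$ and $G_{i,t}\ge\max(1,|\xi_{i,t}|)$ of $z_{i,t}$ such that, for all $t$, $x\in\mathcal X$ and $a>0$,*

$$|\log\ell_{i,t}(x)-\xi_{i,t}^\top x|\le G_{i,t}|x|^2,\qquad \sup_{i,t}\mathbb Ee^{aG_{i,t}}<\infty,\qquad \max_i\mathbb E|\ell_{i,t}(x)-1|\ge c_0|x|.$$

Log-likelihood ratios may be unbounded, and no agent needs to identify $x_\star$ alone. Letting $x\to0$ shows that $\mathbb E\xi_{i,t}=0$ and that the Fisher matrices $I_{i,t}=\mathbb E\xi_{i,t}\xi_{i,t}^\top$ satisfy $\sum_iI_{i,t}\succeq c_0^2\,\mathrm{Id}$. Define

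$$S_t=\sum_i\phi_i(t)^2I_{i,t},\qquad D_t=\sum_i\phi_i(t)(1-\phi_i(t))I_{i,t}.$$

For any sequence, write $\langle a_t\rangle=\limsup_{T}T^{-1}\sum_{t<T}|a_t|$, ignoring finitely many undefined initial terms.

**Assumption 3 (Averages).** *There are matrices $S,D$ for which*

$$\omega_{t,L}=\Big\|\frac1L\sum_{u=t}^{t+L-1}(S_u-S,\;D_u-D)\Big\|$$

*satisfies $\langle\omega_{t,L}\rangle\to0$ as $L\to\infty$.*

This holds if $(A_t,(I_{i,t})_i)$ is periodic. By the ergodic theorem, it also holds for almost every realization of a stationary ergodic sequence. Both $S$ and $D$ are positive definite. We write $H=S+D$ and $|x|_S^2=x^\top Sx$. Doubly stochastic weights give $D=(n-1)S$ for any sensors.

A *cloud* is a finite set $X\subset\mathcal X$, each point of which has positive initial weight at some agent. The agents' probability vectors evolve by

$$p_{i,t+1}(x)=\sum_jA_{t,ij}\frac{\ell_{j,t}(x)}{Z_{j,t}}\,p_{j,t}(x),\qquad Z_{j,t}=\sum_{y\in X}\ell_{j,t}(y)p_{j,t}(y).\tag{1}$$

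The filter of [15] resamples from the right-hand side. Thus (1) is that filter with the resampling noise removed. All weights are positive for $t\ge B$. A particle *dies* if its weight decays exponentially at every agent, and it *survives* if its weight fails to tend to zero at some agent.

**Problem 1.** *Which particles survive under (1), how many are there, and how do their weights behave?*

## III. Optimal Weights on a Particle Cloud

Let $Y\subset\mathbb R^m$ be nonempty and locally finite. For a finitely supported probability vector $\mu$ with mean $b(\mu)$, define

$$\Phi(\mu)=\tfrac12\sum_y\mu(y)|y|_S^2+\tfrac12|b(\mu)|_D^2=\tfrac12|b(\mu)|_H^2+\tfrac12\operatorname{tr}(S\operatorname{Cov}\mu).$$

We will show that the network asymptotically minimizes this sum of squared bias and variance. With $\psi_b(y)=\frac12|y|_S^2+y^\top Db$, expansion gives

$$\Phi(\mu')-\Phi(\mu)=\sum_y(\mu'-\mu)(y)\,\psi_{b(\mu)}(y)+\tfrac12|b(\mu')-b(\mu)|_D^2.\tag{2}$$

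Let $\mathcal N(v)$ be the set of points of $Y$ nearest to $v$ in the $S$-norm. These sets are the *Delaunay faces* of $Y$.

**Lemma 1.** *For each $u\in\mathbb R^m$, exactly one pair $(v,b)$ satisfies $b\in\operatorname{conv}\mathcal N(v)$ and $Sv+Db=Hu$.*

*Proof.* The convex function $v\mapsto\max_y(y^\top Sv-\frac12|y|_S^2)$ has subdifferential $S\operatorname{conv}\mathcal N(v)$. Adding $\frac12|Sv-Hu|_{D^{-1}}^2$ makes it strongly convex. The stated conditions are the optimality conditions for the sum, and $v$ determines $b$. ∎

Let $(v_\star,b_\star)$ be the pair for $u=0$, and call $F=\mathcal N(v_\star)$ the *selected face*. Since $\psi_{b_\star}(y)=\frac12|y-v_\star|_S^2-\frac12|v_\star|_S^2$, the minimizers of $\psi_{b_\star}$ on $Y$ are exactly the points of $F$.

**Definition 1.** *The set $Y$ is regular if $F$ is affinely independent and the barycentric coordinates $\lambda$ of $b_\star$ in $F$ are all positive.*

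By (2), $\lambda$ is then the unique minimizer of $\Phi$ on $Y$.

**Lemma 2 (Size of the selected face).** *Let $Y$ be a stationary, nonempty, locally finite random set whose Delaunay faces are almost surely affinely independent. Then $Y$ is almost surely regular, and*

$$\mathbb E\,s^{|F|-1}=\frac{\det(S+sD)}{\det H},\qquad s>0.\tag{3}$$

*Proof.* For a face $\sigma$ with $d+1$ points, let $V_\sigma=\{v:\mathcal N(v)=\sigma\}$. Lemma 1, with $sD$ in place of $D$, shows that the cells

$$\mathcal C_\sigma(s)=(S+sD)^{-1}\big(SV_\sigma+sD\operatorname{conv}\sigma\big)$$

partition $\mathbb R^m$. Moreover, $F=\sigma$ exactly when $0\in\mathcal C_\sigma(1)$.

Let $\mathcal T$ be the $d$-dimensional direction space of $\sigma$. The set $SV_\sigma$ lies in a translate of $\mathcal T^\perp$. Since $D\succ0$, the spaces $\mathcal T^\perp$ and $D\mathcal T$ are complementary. Therefore

$$\operatorname{vol}\mathcal C_\sigma(s)=\frac{s^d\det H}{\det(S+sD)}\operatorname{vol}\mathcal C_\sigma(1).\tag{4}$$

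The part of a cell arising from the relative boundary of $\operatorname{conv}\sigma$ has zero volume. Translating $Y$ translates all cells by the same vector. By stationarity, the origin almost surely avoids these null sets, which proves regularity.

Let $P_d(s)$ be the probability that the origin lies in a cell with $|\sigma|=d+1$. It equals the expected volume of $[0,1)^m$ covered by such cells. Group the faces by the unit lattice cube containing their centroid, and translate each cube to $[0,1)^m$. Stationarity gives

$$P_d(s)=\mathbb E\sum_{|\sigma|=d+1,\ \mathrm{centroid}(\sigma)\in[0,1)^m}\operatorname{vol}\mathcal C_\sigma(s).$$

Substituting (4) into $\sum_dP_d(s)=1$ yields (3). ∎

## IV. Long-run Analysis

Constants $K,c>0$ may change from line to line. They do not depend on the cloud, the initial weights, the time or the radius $\rho$ below. We write $\mathbb E_t$ for expectation given the history before time $t$, and put $\Gamma_t=\max_iG_{i,t}$. Then $|\log\ell_{i,t}|$ and $|\log Z_{i,t}|$ are at most $K\Gamma_t$. We repeatedly use the strong law for martingale differences with bounded variances. In particular, $\langle e^{K\Gamma_t}\rangle$ is almost surely bounded by a constant.

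Let $\bar p_t=\sum_i\phi_i(t)p_{i,t}$ and $b_t=b(\bar p_t)$. Since $p_{i,t}\le\bar p_t/\delta$, it suffices to prove decay for $\bar p_t$. By (1),

$$\zeta_t(x):=\log\frac{\bar p_{t+1}(x)}{\bar p_t(x)}=\log\sum_i\pi_{i,t}(x)\frac{\ell_{i,t}(x)}{Z_{i,t}},\qquad \pi_{i,t}(x)=\frac{\phi_i(t)p_{i,t}(x)}{\bar p_t(x)}.\tag{5}$$

For a radius $\rho\le1$, measure disagreement by

$$\Delta_t=\max_{x\in X,\,|x|\le\rho}\ \max_{i,j}\log\frac{p_{i,t}(x)}{p_{j,t}(x)}.$$

A stochastic matrix with entries at least $\delta$ contracts $\max_{i,j}\log(p_i/p_j)$ by a factor of at most $1-\delta$, by Birkhoff's theorem [16, Ch. 3]. Bounding the likelihood factors in (1) entrywise gives

$$\Delta_{t+B}\le(1-\delta)\Delta_t+2\sum_{u=t}^{t+B-1}\max_{i,\,|x|\le\rho}\Big|\log\frac{\ell_{i,u}(x)}{Z_{i,u}}\Big|.\tag{6}$$

We also need an averaging estimate. For scalars $|w_t|\le\bar w$ on a time interval $J$,

$$\Big\|\sum_{t\in J}w_t(S_t-S,D_t-D)\Big\|\le\bar w\sum_{t\in J}\omega_{t,L}+KL\sum_{t,t+1\in J}|w_{t+1}-w_t|+KL\bar w.\tag{7}$$

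To prove it, extend $w$ as a constant beyond $J$. Average the sum over shifts of $J$ by $j=0,\dots,L-1$, at a cost of $KL\bar w$. Then replace each $w_{t+j}$ by $w_t$.

**Lemma 3 (One step).** *Suppose that at time $t$ all weights are positive and each agent gives mass at most $\rho^2$ to $\{|x|>\rho\}$. For particles $x,x'$ of norm at most $\rho$, both $|\zeta_t(x)|$ and $|\log(\ell_{i,t}(x)/Z_{i,t})|$ are at most $\rho e^{K\Gamma_t}$, and*

$$\begin{aligned}\mathbb E_t\zeta_t(x)&=a_t-\tfrac12|x|_{S_t}^2-x^\top D_tb_t+O(\rho^3+\rho^2\Delta_t),\\ \mathbb E_t\zeta_t(x)\zeta_t(x')&=(x-b_t)^\top S_t(x'-b_t)+O(\rho^3+\rho^2\Delta_t),\end{aligned}$$

*where $a_t$ does not depend on $x$. Also, $|b_{t+1}-b_t|\le\rho^2e^{K\Gamma_t}$.*

*Proof.* Drop the time index, and let $O_\Gamma(a)$ denote a term bounded by $ae^{K\Gamma}$. The mean $b_i=b(p_i)$ is $O(\rho)$. Assumption 2 gives

$$\ell_i(x)-1=\xi_i^\top x+O_\Gamma(\rho^2),\qquad Z_i-1=\xi_i^\top b_i+O_\Gamma(\rho^2).$$

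Both left-hand sides have conditional mean zero. Furthermore,

$$\ell_i/Z_i-1=(\ell_i-Z_i)-(\ell_i-Z_i)(Z_i-1)+O_\Gamma(\rho^3).$$

Put $U(x)=e^{\zeta(x)}-1$, which is $O_\Gamma(\rho)$. By (5) and independence,

$$\begin{aligned}\mathbb E_tU(x)&=-\sum_i\pi_i(x)(x-b_i)^\top I_ib_i+O(\rho^3),\\ \mathbb E_tU(x)U(x')&=\sum_i\pi_i(x)\pi_i(x')(x-b_i)^\top I_i(x'-b_i)+O(\rho^3).\end{aligned}$$

We have $|\pi_i(x)-\phi_i|\le\Delta$ and $|b_i-b|\le2\rho\Delta+K\rho^2$. Replace $\pi_i$ by $\phi_i$ and $b_i$ by $b$. Since $1+U\ge e^{-K\Gamma}$, we have $\zeta=U-U^2/2+O_\Gamma(\rho^3)$, and the moment formulas follow. For the last claim, split $b_{t+1}-b_t=\sum_x\bar p(x)U(x)x$ at radius $\rho$. ∎

**Lemma 4 (Distant particles).** *For any $x_0,x\in X$, almost surely*

$$\limsup_T T^{-1}\log\bar p_T(x)\le-c|x|^2+K|x_0|.$$

*Proof.* We use Pinsker's inequality in the form $\mathbb E\log w\le-\frac12(\mathbb E|w-1|)^2$, for $w>0$ with mean one. Put $h_{i,t}=-\mathbb E_t\log Z_{i,t}\ge0$.

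By concavity, the nonpositive sequence $\sum_i\phi_i(t)\log p_{i,t}(x_0)$ has increments at least $\sum_i\phi_i(t)\log(\ell_{i,t}(x_0)/Z_{i,t})$. Since $\mathbb E\log\ell_{i,t}(x_0)\ge-K|x_0|^2$, the strong law gives $\langle h_{i,t}\rangle\le K|x_0|^2$. The negative part of $\log Z_{i,t}$ satisfies

$$\mathbb E_t(\log Z_{i,t})^-\le h_{i,t}+\mathbb E_t|Z_{i,t}-1|\le h_{i,t}+\sqrt{2h_{i,t}},$$

so $\langle\mathbb E_t(\log Z_{i,t})^-\rangle\le K|x_0|$.

By (5), $\zeta_t(x)\le\log w_t+\sum_i(\log Z_{i,t})^-$, where $w_t=\sum_i\pi_{i,t}(x)\ell_{i,t}(x)$. Independence and Jensen's inequality give $\mathbb E_t|w_t-1|\ge c_0|x|\min_i\pi_{i,t}(x)$. Positivity of the $B$-step products gives

$$\min_i\pi_{i,t}(x)\ge\delta^2\exp\Big(-K\sum_{u=t-B}^{t-1}\Gamma_u\Big).$$

By Jensen's inequality, the time average of the square of this bound has lower limit at least $c$. Apply Pinsker's inequality to $w_t$ and sum over $t$. ∎

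Let $\hat p_T=T^{-1}\sum_{t<T}\bar p_t$ and $\psi_T=\psi_{b(\hat p_T)}$. Put $X_\rho=\{x\in X:|x|\le\rho\}$, and let $\Phi_\rho$ be the minimum of $\Phi$ over probability vectors on $X_\rho$.

**Lemma 5 (Time averages).** *There is a positive function $e(\rho)=o(\rho^2)$, independent of the cloud, with the following property. If all particles outside $X_\rho$ die almost surely, then almost surely, for all large $T$,*

$$\Big|\frac1T\log\bar p_T(x)+\psi_T(x)-\min_{X_\rho}\psi_T\Big|\le e(\rho)\quad(x\in X_\rho),\tag{8}$$

$$\Phi(\hat p_T)\le\Phi_\rho+4e(\rho).\tag{9}$$

*Proof.* Lemma 3 applies at all large times. With (6), it gives $\langle\Delta_t\rangle\le K\rho$ and $\langle b_{t+1}-b_t\rangle\le K\rho^2$. Sum its first moment formula over $t$, and apply the strong law and (7) with $L=\lceil\rho^{-1/2}\rceil$. This shows that $T^{-1}\log\bar p_T(x)+\psi_T(x)$ is eventually independent of $x\in X_\rho$, up to an error

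$$K\rho^2\big(\langle\omega_{t,L}\rangle+L\rho\big)=o(\rho^2).$$

Since $\max_{X_\rho}T^{-1}\log\bar p_T\to0$, (8) follows.

Write $e=e(\rho)$. By (8), a particle of $X_\rho$ with $\psi_T(x)>\min_{X_\rho}\psi_T+2e$ has weight at most $\exp(-Te)$. The mass outside $X_\rho$ also vanishes. Hence, eventually,

$$\sum_x\bar p_T(x)\psi_T(x)\le\min_{X_\rho}\psi_T+3e\le\sum_x\hat p_T(x)\psi_T(x)+\Phi_\rho-\Phi(\hat p_T)+3e,$$

where the second inequality comes from (2). Thus $\hat p_{T+1}=\hat p_T+(\bar p_T-\hat p_T)/(T+1)$ is an inexact Frank–Wolfe step. Using (2) again,

$$(T+1)\big(\Phi(\hat p_{T+1})-\Phi_\rho\big)\le T\big(\Phi(\hat p_T)-\Phi_\rho\big)+3e+\frac K{T+1}.$$

Summation gives (9). ∎

Now consider clouds $X_k$ and scales $\epsilon=\epsilon_k\to0$ such that $X_k/\epsilon_k\to Y$, in the sense of vague convergence of counting measures. For large $k$, each point of $Y$ in a given bounded set has one counterpart in $X_k$. Let $F_k$ be the counterpart of $F$, and regard $\lambda$ as a vector on $F_k$. Constants may now depend on $Y$. Unless stated otherwise, $o(1)$ denotes a term with a deterministic bound that vanishes as $k\to\infty$.

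**Theorem 1 (Survivors).** *Let Assumptions 1–3 hold, and let $X_k/\epsilon_k\to Y$ with $Y$ regular. For all large $k$ and any initial weights, almost surely under (1):*

1. *every particle outside $F_k$ dies;*
2. *for every agent $i$ and every $x\in F_k$,*
$$\limsup_{T\to\infty}\Big|\frac1T\sum_{t<T}p_{i,t}(x)-\lambda(x)\Big|\le o(1).$$

*In particular, the survivors are exactly the points of $F_k$.*

*Proof.* Choose $x_0\in X_k$ with $|x_0|\le K\epsilon$. Suppose that all particles outside a radius $\rho\ge\max(|x_0|,\epsilon)$ die. Then $\Phi_\rho\le K\epsilon^2$, and (9) gives $|b(\hat p_T)|\le K(\epsilon+\sqrt{e(\rho)})$ for large $T$. For $\rho/2<|x|\le\rho$ it follows that

$$\psi_T(x)-\psi_T(x_0)\ge c\rho^2-K\rho\big(\epsilon+\sqrt{e(\rho)}\big).$$

There are constants $\Lambda$ and $\rho_0$ such that the right side exceeds $2e(\rho)$ whenever $\Lambda\epsilon\le\rho\le\rho_0$. In that range, (8) shows that all particles outside radius $\rho/2$ die.

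For large $k$, Lemma 4 shows that all particles outside radius $\rho_0$ die. After finitely many halvings, so do all particles outside radius $\Lambda\epsilon$.

Enlarge $\Lambda$ so that the ball of radius $\Lambda$ contains $F$ and has no point of $Y$ on its boundary. Apply Lemma 5 with $\rho=\Lambda\epsilon$. The remaining particles correspond to a fixed finite subset of $Y$. On the simplex over that subset, $\epsilon^{-2}\Phi$ converges uniformly to the function $\Phi$ of $Y$, whose unique minimizer is $\lambda$. By (9) and compactness, $\limsup_T|\hat p_T-\lambda|\le o(1)$. Since $\langle\Delta_t\rangle\le K\epsilon$, part 2 follows.

For a remaining particle $x$ with counterpart $y$, (8) now gives

$$\limsup_T T^{-1}\log\bar p_T(x)=-\epsilon^2\big(\psi_{b_\star}(y)-\min_Y\psi_{b_\star}+o(1)\big).$$

This is negative for large $k$ when $y\notin F$. ∎

**Remark 1 (Resolution below the particle spacing).** *Each agent's time-averaged mean is eventually $\epsilon(b_\star+o(1))$. Let $\nu_1,\dots,\nu_m\in(0,1)$ be the eigenvalues of $H^{-1}S$. From $Hb_\star=S(b_\star-v_\star)$ we get*

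$$|b_\star|_S\le(\max_j\nu_j)\operatorname{dist}_S(v_\star,Y).$$

*For doubly stochastic weights, this is at most $1/n$ times the covering radius of $Y$. A rule that selects one particle incurs the full covering radius in the worst case.*

**Theorem 2 (Number of survivors).** *Let Assumptions 1–3 hold. Let the clouds $X_k$ be random and independent of the observations, with $X_k/\epsilon_k$ converging in law to a set $Y$ as in Lemma 2. The number of survivors under (1) converges in law to*

$$1+\sum_{j=1}^m\mathrm{Bernoulli}(1-\nu_j),$$

*with independent summands. The probability of a single survivor tends to $\det S/\det H$. For doubly stochastic weights, the limit law is $1+\mathrm{Binomial}(m,1-1/n)$.*

*Proof.* By Skorokhod's representation, we may assume that the rescaled clouds converge almost surely. By Lemma 2 and Theorem 1, the number of survivors equals $|F|$ for large $k$. The right side of (3) factors as $\prod_j(\nu_j+s(1-\nu_j))$. ∎

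**Remark 2 (Sampling schemes).** *A homogeneous Poisson process satisfies Lemma 2. It is the limit, at scale $M^{-1/m}$, when each agent draws $M$ independent points from a density that is continuous and positive at $x_\star$.*

*For $m\ge2$, it is also the limit for independent Latin hypercube samples, the scheme used in [15]. Indeed, on the unit cube their $r$-th factorial moment density is $(M)_r\,(M^r/(M)_r)^m$ when the points occupy distinct strata in every coordinate, and zero otherwise. Here $(M)_r$ is the falling factorial. After rescaling, this density is bounded and tends to one almost everywhere.*

**Theorem 3 (Fluctuations).** *In the setting of Theorem 1, let $|F|\ge2$. There is a law $\Pi$ with a density on the simplex over $F$ such that, for every agent, almost surely*

$$\limsup_{T\to\infty}\ d_{\mathrm{BL}}\Big(\frac1T\sum_{t<T}\delta_{p_{i,t}|_{F_k}},\ \Pi\Big)\le o(1),$$

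*where $d_{\mathrm{BL}}$ is the bounded Lipschitz distance. For large $k$, almost surely no agent's weights converge. If $D=\kappa S$, then $\Pi=\mathrm{Dirichlet}(2\kappa\lambda)$. Doubly stochastic weights give $\kappa=n-1$.*

*Proof.* Write $F=\{y_0,\dots,y_d\}$, with counterparts $x_0,\dots,x_d$. Let $W$ have columns $y_j-y_0$, and put $Q=W^\top SW$ and $P=W^\top DW$. Define $r_t\in\mathbb R^d$ and $\Psi$ by

$$r_t^j=\log\frac{\bar p_t(x_j)}{\bar p_t(x_0)},\qquad\Psi(r)=\log\Big(1+\sum_{j=1}^de^{r^j}\Big)-\sum_{j=1}^d\lambda_jr^j.$$

By Theorem 1, $b_t=\epsilon(b_\star+W\nabla\Psi(r_t)+o(1))$ for large $t$. Let $f$ have bounded derivatives of orders one to three. Lemma 3, with $\rho=\Lambda\epsilon$, and Taylor's formula give

$$\mathbb E_tf(r_{t+1})-f(r_t)=\epsilon^2\big(\mathcal L_tf(r_t)+O(\Delta_t)+o(1)\big),$$

where

$$\mathcal L_tf=\tfrac12\operatorname{tr}(W^\top S_tW\nabla^2f)-\sum_j\Big[\tfrac12|y_j|_{S_t}^2-\tfrac12|y_0|_{S_t}^2+(y_j-y_0)^\top D_t(b_\star+W\nabla\Psi)\Big]\partial_jf.$$

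The coefficients of $S_t$ and $D_t$ are bounded Lipschitz functions of $r$, and $\langle r_{t+1}-r_t\rangle\le K\epsilon$. By (7), we may replace $S_t,D_t$ by $S,D$ in time averages, at a cost of $o(1)$. Since $\psi_{b_\star}$ is constant on $F$, the resulting operator is

$$\mathcal Lf=\tfrac12\operatorname{tr}(Q\nabla^2f)-\nabla\Psi^\top P\nabla f.$$

The empirical law $\mu_T$ of $r_t$ therefore satisfies, almost surely,

$$\limsup_T\Big|\int\mathcal Lf\,d\mu_T-\frac{f(r_T)}{\epsilon^2T}\Big|\le o(1).\tag{10}$$

We next prove tightness. Let $g>0$ be the $D$-distance from $b_\star$ to the relative boundary of $\operatorname{conv}F$. Put $h=WP^{-1}r$, so that $r^j=(y_j-y_0)^\top Dh$ and $|h|_D=|r|_{P^{-1}}$. By convexity,

$$r^\top\nabla\Psi(r)+\Psi(0)\ge\Psi(r)\ge\max_j(y_j-b_\star)^\top Dh\ge g|r|_{P^{-1}}.$$

For $f_R=(R^2+|r|_{P^{-1}}^2)^{1/2}$ we obtain

$$\mathcal Lf_R\le\frac{K-g|r|_{P^{-1}}}{f_R}\le\frac KR-\frac g2\,\mathbf 1\{|r|_{P^{-1}}\ge R\}.\tag{11}$$

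As $f_R\ge0$, (10) yields $\limsup_T\mu_T(|r|_{P^{-1}}\ge R)\le K/R+o(1)$ for each $R$.

Enumerate the $f_R$ with $R\in\mathbb N$ together with a countable $C^2$-dense subset of $C_c^\infty$. For each $k$, take any sample path on which (10) holds for all these functions. Take any time $T_k$ large enough that the first $k$ of these bounds hold to within $1/k$. The measures $\mu_{T_k}$ are tight, and every limit $\mu$ satisfies $\int\mathcal Lf\,d\mu=0$ for all $f\in C_c^\infty$.

By Echeverría's theorem [6, Thm. 4.9.17], a probability measure with this property is invariant for the diffusion generated by $\mathcal L$. That diffusion has constant nondegenerate noise and bounded Lipschitz drift, so its invariant law is unique and has a density. Define $\Pi$ as the image of this law under the map from log-ratios to weights. The paths and times were arbitrary, so the claimed bound holds for $\bar p_t$. It passes to each agent because $\langle\Delta_t\rangle\le K\epsilon$. Convergent weights would have a point mass as their limiting empirical law, and all point masses are bounded away from $\Pi$.

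If $D=\kappa S$, then $\mathcal Lf=\frac12e^{2\kappa\Psi}\nabla\cdot(e^{-2\kappa\Psi}Q\nabla f)$. In terms of the weights $w_0,\dots,w_d$, the invariant law is proportional to

$$e^{-2\kappa\Psi}\,dr=\prod_{j=0}^dw_j^{2\kappa\lambda_j-1}\,dw_1\cdots dw_d.\qquad∎$$

Finally, we restore resampling. After each step (1), every agent replaces its weights by the empirical law of $N$ multinomial or stratified draws. Let $\kappa$ be the largest number with $D\succeq\kappa S$, let $g$ be as above, and set

$$\theta_\star=2\kappa g/\operatorname{diam}_DF.$$

**Theorem 4 (Persistence under resampling).** *In the setting of Theorem 3, assume also that $\sup_t\omega_{t,L}\to0$. Run the resampled filter on $F_k$, from fixed initial weights that are positive at every agent. Fix $0<\theta<\theta_\star$ and a sufficiently large $k$. With probability tending to one as $N\to\infty$, every agent holds every point of $F_k$ at all times up to $N^\theta$.*

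*Proof.* Choose $0<\beta<2\kappa g$ and $\gamma>0$ with $(\theta+2\gamma)\operatorname{diam}_DF<\beta(1-4\gamma)$. Let $\tau$ be the first time that some weight is below $N^{-1+3\gamma}$. We work up to time $\min(\tau,N^\theta)$, on events whose probability tends to one.

By Assumption 2, we may assume $\max_{t\le N^\theta}\Gamma_t=o(\log N)$ as $N\to\infty$. All weights entering a resampling step are then at least $N^{-1+5\gamma/2}$. In both schemes, each count is a sum of independent Bernoulli variables. By Chernoff's bound, we may assume that each resampling step changes every log-weight by at most $2N^{-\gamma}$.

Take $f=f_1$, and let $\chi_t$ be the increment of $f(r_t)$ before resampling. On $F_k$ we have $|\log(\ell_{i,t}/Z_{i,t})|\le K\epsilon\Gamma_t$. Lemma 3 therefore gives

$$\log\mathbb E_te^{\beta\chi_t}\le\alpha_t:=\epsilon^2\Big[\beta\mathcal L_tf(r_t)+\tfrac{\beta^2}2|W\nabla f(r_t)|_{S_t}^2+K\Delta_t+o(1)\Big].$$

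We have $|W\nabla f|_S^2\le1/\kappa$. By (11) and $\beta<2\kappa g$, there is $R_0$ such that $\beta\mathcal Lf+\frac{\beta^2}2|W\nabla f|_S^2\le-c$ wherever $f\ge R_0$.

Apply the maximal inequality for nonnegative supermartingales, with a union bound over starting times. We may then assume that, for every interval $J$,

$$\beta\sum_J\chi_t\le\sum_J\alpha_t+(\theta+\gamma)\log N,\qquad\sum_J\Gamma_t\le K(|J|+\log N).$$

Iterating (6), with the resampling errors included, gives $\Delta_t=o(\log N)$. For large $N$ it also gives

$$\sum_J\big(\Delta_t+|r_{t+1}-r_t|\big)\le K\epsilon(|J|+\log N).$$

Suppose that $f(r_t)\ge R_0$ throughout $J$. By (7) with $L=\lceil\epsilon^{-1/2}\rceil$, for large $k$ and then large $N$,

$$\sum_J\alpha_t\le-\tfrac c2\epsilon^2|J|+\tfrac\gamma2\log N.$$

The negative term absorbs the total effect of resampling on $\beta f$, which is at most $KN^{-\gamma}|J|$. Each excursion of $f(r_t)$ above $R_0$ starts at a height $o(\log N)$. Hence $\beta f(r_t)\le(\theta+2\gamma)\log N$ for all $t\le\min(\tau,N^\theta)$. At these times,

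$$p_{i,t}(x)\ge\frac{\exp(-\Delta_t-f(r_t)\operatorname{diam}_DF)}{d+1}>N^{-1+3\gamma}.$$

This forces $\tau>N^\theta$. ∎

## V. Evaluation

We evaluate the limit formulas in three examples, the last two modeled on those of [15].

**One dimension.** Let the weights be doubly stochastic, and let the truth lie a fraction $u$ of the way across a gap between adjacent particles. Both ends survive when $\frac1{2n}<u<1-\frac1{2n}$, and the right end has average weight $(nu-\frac12)/(n-1)$. For $n=4$ and $u=3/8$, the right end is the farther particle. Its weight nevertheless has the limit law $\mathrm{Beta}(2,4)$, and $\theta_\star=2$.

**Target tracking.** Consider four range sensors with Gaussian noise that estimate the center of a uniform circular motion. Assume that three sensors are not collinear, that none lies on the circle, and that the weights satisfy Assumption 1 and are doubly stochastic. The ranges are smooth near $x_\star$, and differences of squared ranges determine the center linearly, so Assumption 2 holds. The Fisher matrices are continuous functions of a uniformly rotating angle, so their averages converge uniformly. With Latin hypercube clouds, one, two or three particles survive under (1) with limiting probabilities $1/16$, $6/16$ and $9/16$. These values do not depend on the sensor positions, the noise levels or the graphs.

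**Cooperative localization.** Run (1) on the joint planar positions of the sensors, with one anchor and static weights. Let agent $i$ measure each edge $(i,j)$ of a connected measurement multigraph with unit Gaussian noise. Then $S+sD$ consists of two copies of a grounded Laplacian with edge weights $\phi_i(\phi_i+s(1-\phi_i))$. By the matrix-tree theorem, (3) equals

$$\Big(\mathbb E\prod_{(i,j)\in\mathsf T}\big(\phi_i+s(1-\phi_i)\big)\Big)^2,$$

where the spanning tree $\mathsf T$ has probability proportional to $\prod_{(i,j)\in\mathsf T}\phi_i$.

## VI. Conclusion

On a fine generic cloud, arithmetic pooling selects a Delaunay face and interpolates between its vertices. Two time-averaged information matrices determine the face, the average weights and the limit law of the number of survivors. Resampling was treated only on the surviving face, with the sample size growing at a fixed spacing. The regime in which the sample size and the number of initial locations grow together remains open.
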